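# The Balanced Traveling Salesman Problem on a Line and on Random Cost Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The *balanced traveling salesman problem* asks for a tour whose longest and shortest edges differ as little as possible. LaRusic gave heuristics and a lower bound for this problem and asked what performance ratio is attainable under the triangle inequality. We show that approximation within $n^{1-\epsilon}$ is NP-hard for every fixed $\epsilon\in(0,1)$, even when the $n$ cities lie on a line. The exponent is best possible, since we also give an $O(n^2)$-time $\lceil n/2\rceil$-approximation for the line.

For symmetric costs drawn independently and uniformly from $[0,1]$, we show that LaRusic's lower bound equals the optimum with probability tending to one. We also find the limiting distribution of the optimum in this model.

# Chapter 1. Introduction

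Picture a salesman who values routine. He drives to one new town each day and would like every drive to be about the same length. Suppose also that all of his towns lie along one straight highway. A colleague who wanted the shortest tour, or the shortest possible longest drive, could plan the trip just by sorting the towns. We will see that our salesman cannot efficiently guarantee anything close to his best schedule, unless P=NP.

## 1.1 Problem Definitions

Let $G$ be the complete graph on $n\ge3$ vertices, with symmetric edge costs $c_e$, and write $\Pi(G)$ for its set of tours. The Balanced TSP is to

$$
\begin{aligned}
&\text{minimize } \max\{c_e: e\in H\}-\min\{c_e:e\in H\}\\
&\text{subject to } H\in\Pi(G).
\end{aligned}\tag{1.1}
$$

We call the objective the *range* of $H$ and denote its minimum by $\mathrm{OPT}$. A $\rho$-approximation is a polynomial-time algorithm that always returns a tour of range at most $\rho\cdot\mathrm{OPT}$.

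A *window* is a closed interval $I$, and $G[I]$ is the spanning subgraph of edges with costs in $I$. Thus $\mathrm{OPT}$ is the least width of a window for which $G[I]$ is Hamiltonian. Weaker requirements give two lower bounds:

- $\mathrm{LB}$ is the least width for which $G[I]$ is biconnected and has a cycle cover, with 2-cycles allowed.
- $Z$ is the least width for which $G[I]$ has minimum degree at least two.

Hence
$$Z\le \mathrm{LB}\le \mathrm{OPT}.\tag{1.2}$$

The bound $\mathrm{LB}$ is that of LaRusic [14, Algorithm 4.6]. His implementation skips windows that begin above an upper bound on the maximum scatter value, which is the largest possible shortest edge of a tour. Our statements hold with or without this shortcut.

## 1.2 Previous Work

Balanced optimization goes back to Martello, Pulleyblank, Toth and de Werra [16]. The Balanced TSP was introduced in LaRusic's thesis [14] and in his paper with Punnen [15]. Vo, Baïou and Nguyen later gave a branch-and-cut method [19]. The thesis finds small gaps between heuristic tours and $\mathrm{LB}$ on many instances, and it closes by asking for a performance ratio under the triangle inequality.

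That question has an easy negative answer for general metrics, and even for the Euclidean plane (Section 2.1). The argument does not apply to the line, where we know of no earlier hardness result or approximation guarantee. Bounding the edge lengths from one side only is easy on a line. Sorting solves the bottleneck problem, and Arkin et al. solve the maximum scatter problem [3].

The closest hardness result we know is that of Vairaktarakis for the bottleneck Gilmore–Gomory problem [18]. There each city has separate entry and exit points on the line, and a 3-approximation exists when travel cost is distance [11].

For random costs, the bottleneck optimum is determined by the Komlós–Szemerédi theorem [12] and its hitting-time version [1, 4]. These results concern windows that begin at zero. Bollobás, Fenner and Frieze study Hamiltonicity of a single random graph conditioned on its minimum degree [5]. The Balanced TSP selects the best of many overlapping windows, and we know of no earlier analysis of this choice.

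## 1.3 Contributions

Chapter 2 determines the exponent of the best performance ratio on a line. Unless P=NP, no polynomial-time algorithm achieves ratio $n^{1-\epsilon}$, and no polynomial-time lower bound is always within that factor of the optimum (Theorem 1). A threshold algorithm achieves ratio $\lceil n/2\rceil$ (Theorem 2).

Chapter 3 treats independent uniform symmetric costs. There $\mathrm{LB}$ leaves no room for improvement: both inequalities in (1.2) are equalities with probability tending to one (Theorem 4). Moreover,
$$
n\cdot\mathrm{OPT}=\ln n-\frac{\ln\ln n-1+\xi_n}{\ln n},
\qquad \Pr(\xi_n\le x)\to e^{-e^{-x}}.\tag{1.3}
$$
For comparison, $n$ times the bottleneck optimum is $\ln n+\ln\ln n$ plus a fluctuation of constant order [12]. Letting the window move cancels the term $\ln\ln n$ and shrinks the fluctuation by a factor of $\ln n$.

# Chapter 2. The Balanced TSP on a Line

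A line instance consists of rational numbers $x_1\le\dots\le x_n$ with costs $c_{ij}=|x_i-x_j|$. Section 2.1 introduces the source of our reduction, Section 2.2 proves hardness, and Section 2.3 gives the algorithm. Section 2.4 examines $\mathrm{LB}$.

## 2.1 Grid Graphs

A *grid graph* is a finite induced subgraph of the square lattice. Itai, Papadimitriou and Szwarcfiter proved that deciding whether a grid graph has a Hamiltonian cycle is NP-complete [10].

Let $\Gamma$ be a connected grid graph on $N\ge4$ vertices, one of which is the origin. Apply the map $(x,y)\mapsto(x+y,x-y)$. Every vertex is now a pair $(i,j)$ with $i\equiv j\pmod 2$ and $|i|,|j|<N$. Two vertices are adjacent exactly when both coordinates differ by one. We call $i$ the *row* of the vertex.

The following routine consequence of [10] explains our restriction to one dimension.

**Claim 1.** *Unless P=NP, the Balanced TSP in the Euclidean plane has no approximation with any finite ratio.*

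*Proof.* Place vertex $(i,j)$ at $(2Ni,j)$. The squared distance $4N^2(i-i')^2+(j-j')^2$ determines both $|i-i'|$ and $|j-j'|$. In a tour of range zero, these two numbers are therefore the same on every edge. Each must divide one, because the tour visits two adjacent vertices of $\Gamma$. Hence $\mathrm{OPT}=0$ exactly when $\Gamma$ is Hamiltonian. □

On a line, Theorem 2 will show that $\mathrm{OPT}=0$ is easy to recognize. A reduction must instead create a gap between two positive values.

## 2.2 Hardness of Approximation

We write a coordinate as $kM+y$, where $M$ is large, and call $k$ its *level* and $y$ its *offset*. An edge of length close to $M$ changes the level by one and the offset only slightly. A path can still carry the offset a long way by alternating between two levels. This gives the line a second dimension in which to draw $\Gamma$.

An approximate tour may change the offset much faster than the intended tour. We control it by a parity count, an idea also used in [10].

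### 2.2.1 The Vertex Gadget

Let $D\ge8$ be a multiple of four. The gadget consists of the following pairs $(r,s)$, where $r$ is a relative level and $s$ is a relative offset:

- four *ports* $(\pm2,0)$ and $(\pm2,D)$;
- twelve points with $r\in\{-1,0,1\}$ and $s\in\{0,1,D-1,D\}$;
- a *wire* of points $w_s=(s\bmod 2,\ s)$ for $2\le s\le D-2$.

It has $D+13$ points. Of these, $D/2+7$ have even $r$ and $D/2+6$ have odd $r$. It is symmetric under the reflection $s\mapsto D-s$.

**Lemma 1.** *Any two distinct ports are joined by a path that visits each point of the gadget once, and in which every step changes $r$ by exactly one and $s$ by at most three.*

*Proof.* Suppose the ports are at opposite ends. For $\sigma=\pm1$, the path
$$
(2\sigma,0),(\sigma,0),(0,0),(\sigma,1),(0,1),(-\sigma,0),(-2\sigma,0),(-\sigma,1)
$$
covers the eight points with $s\le1$. Follow it by $w_2,w_3,\dots,w_{D-2}$. Finish with a reflected and reversed copy of the displayed path, choosing its sign to end at the required port.

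Suppose the ports are at the same end. By symmetry they are $(2,0)$ and $(-2,0)$. Concatenate these five sequences:

1. $(2,0),(1,0),(0,0),(1,1)$;
2. the $w_s$ with $s\equiv2,3\pmod4$, in increasing order from $w_2$ to $w_{D-2}$;
3. $(1,D-1),(2,D),(1,D),(0,D),(-1,D),(-2,D),(-1,D-1),(0,D-1)$;
4. the $w_s$ with $s\equiv0,1\pmod 4$, in decreasing order from $w_{D-3}$ to $w_4$;
5. $(-1,1),(0,1),(-1,0),(-2,0)$.

Each point appears once, and each step has the required form. □

### 2.2.2 The Transformation

Put $M=5ND$. For each vertex $(i,j)$ of $\Gamma$ and each gadget point $(r,s)$, create a city at
$$
(5i+r)M+(jD+s).\tag{2.1}
$$
Its level is $5i+r$ and its offset is $jD+s$. Any two offsets differ by less than $2ND$. Offsets from different gadgets in the same row differ by at least $D$, because their values of $j$ differ by at least two. We therefore obtain $n=N(D+13)$ distinct integers.

A *link* is an edge between ports that have equal offsets and consecutive levels. The upper ports of $(i,j)$ have offsets $jD$ and $(j+1)D$. The lower ports of $(i+1,j')$ have offsets $j'D$ and $(j'+1)D$. Since $j'-j$ is odd, these gadgets have one link between them if $j'=j\pm1$, and none otherwise. Thus the links correspond bijectively to the edges of $\Gamma$, and no two links share a port.

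**Lemma 2.** *If $\Gamma$ is Hamiltonian, then $\mathrm{OPT}\le6$. Otherwise $\mathrm{OPT}\ge D$.*

*Proof.* Given a Hamiltonian cycle of $\Gamma$, take its links and join them within each gadget using Lemma 1. Every edge of the resulting tour has length in $[M-3,M+3]$.

Conversely, let $H$ be a tour of range less than $D$. We recover a Hamiltonian cycle of $\Gamma$ in three steps.

*Every edge joins consecutive levels.* An edge whose levels differ by $d$ has length within $2ND$ of $dM$. Edges with different values of $d$ therefore differ in length by at least $M-4ND\ge D$. So $d$ is constant on $H$. Since $H$ visits two consecutive levels, $d=1$.

*Every edge between gadgets is a link.* Write the length of an edge as $M+\delta$, where $\delta$ is the offset of its upper end minus that of its lower end. Consider the lowest level of the instance. All offsets on the next level lie between the smallest and largest offsets on this level. Hence the lowest-level city of smallest offset meets an edge with $\delta\ge0$, and the one of largest offset meets an edge with $\delta\le0$. As the range is less than $D$, every edge has $|\delta|<D$.

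This excludes edges between different gadgets in one row. An edge between different rows joins two ports. Their offsets are multiples of $D$, so they are equal and the edge is a link.

*Every gadget meets exactly two links of $H$.* An edge of $H$ inside a gadget joins a point with even $r$ to one with odd $r$. Links meet only points with even $r$. Subtracting the degree sums of the two classes, the number of links of $H$ at the gadget is
$$2(D/2+7)-2(D/2+6)=2.$$

The links of $H$ therefore form a 2-regular spanning subgraph of $\Gamma$. It is connected because $H$ is connected, so it is a Hamiltonian cycle. □

**Theorem 1.** *Fix $\epsilon\in(0,1)$. For $n$ distinct integers of absolute value at most $25n^{1+\epsilon}$, it is NP-hard to distinguish $\mathrm{OPT}\le6$ from $\mathrm{OPT}>6n^{1-\epsilon}$.*

*Consequently, unless P=NP, the Balanced TSP on a line has no $n^{1-\epsilon}$-approximation, and no polynomial-time computable bound $B$ always satisfies $\mathrm{OPT}/n^{1-\epsilon}\le B\le\mathrm{OPT}$.*

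*Proof.* Choose an integer $c\ge2$ with $c+1>1/\epsilon$, and put $D=4N^c$. The transformation takes polynomial time, and
$$4N^{c+1}\le n\le8N^{c+1}.$$
Since $(c+1)(1-\epsilon)<c$, we have $D>6n^{1-\epsilon}$ once $N$ exceeds a constant. Smaller grid graphs can be decided directly. The coordinates have absolute value at most $25N^2D\le25nN\le25n^{1+\epsilon}$.

Lemma 2 now gives the first statement. Either an approximate tour or the bound $B$ would distinguish the two cases. □

## 2.3 Approximation Algorithm

The reduction uses well-separated levels. We now show that every instance either has such levels or is approximated well enough by its bottleneck tour.

Given a partition of the cities into nonempty blocks $V_1,\dots,V_q$ with $q\ge2$, call a tour *layered* if each edge joins consecutive blocks. Define
$$f_0=0,\qquad f_k=|V_k|-f_{k-1}\quad(1\le k\le q).\tag{2.2}$$
The next lemma is a simple case of the Euler tour method for routing with repeated visits [7].

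**Lemma 3.** *A layered tour exists if and only if $f_1,\dots,f_{q-1}\ge1$ and $f_q=0$. When it exists, one can be found in $O(n)$ time.*

*Proof.* In a layered tour, counting degrees block by block shows that $2f_k$ edges join $V_k$ to $V_{k+1}$ and that $f_q=0$. Connectivity gives $f_k\ge1$ for $1\le k<q$.

Conversely, form a multigraph on $1,\dots,q$ with $2f_k$ edges between $k$ and $k+1$. It is connected, and vertex $k$ has degree $2|V_k|$. An Euler tour therefore visits $k$ exactly $|V_k|$ times. Assign a different city of $V_k$ to each visit. □

> **Algorithm 2.1:** LineBalance$(x_1,\dots,x_n)$
>
> **Input:** Points $x_1\le\dots\le x_n$.
> **Output:** A tour.
>
> 1. Record the tour that visits the odd indices in increasing order and then the even indices in decreasing order.
> 2. For each $\theta\in\{x_{i+1}-x_i:1\le i<n\}$, split the sorted list into blocks at every gap of size at least $\theta$. If a layered tour exists, record one.
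> 3. Return a recorded tour of smallest range.

**Theorem 2.** *Algorithm 2.1 is an $\lceil n/2\rceil$-approximation for the Balanced TSP on a line. It uses $O(n^2)$ arithmetic operations.*

*Proof.* The running time follows from Lemma 3. Let an optimal tour $H^*$ have shortest edge $a$ and longest edge $b$, and put $w=b-a$.

*Case 1: $b\le\lceil n/2\rceil w$.* For $1\le i\le n-2$, deleting city $i+1$ leaves $H^*$ connected. Some edge thus joins an index at most $i$ to an index at least $i+2$, and so $x_{i+2}-x_i\le b$. Every edge of the tour in step 1 then has length at most $b$. Its range is at most $\lceil n/2\rceil w$.

*Case 2: $b>\lceil n/2\rceil w$.* Here $a>0$. Orient $H^*$, and suppose it takes $u$ steps to the right and $v$ to the left. If $u>v$, then $ua\le vb$, which gives
$$
b\le\frac{u}{u-v}\,w=\Big(\frac12+\frac{n}{2(u-v)}\Big)w\le\lceil n/2\rceil w.
$$
The last inequality uses that $u-v=1$ is possible only for odd $n$. This contradicts the case assumption, and $v>u$ is excluded in the same way. Thus $u=v=h$, where $h=n/2$.

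We may now assign levels to the cities so that each rightward step of $H^*$ raises the level by one and each leftward step lowers it by one. Any two cities are joined along $H^*$ by a path of at most $h$ edges.

If the cities have the same level, this path takes $t\le\lfloor h/2\rfloor$ steps in each direction. Their distance is at most $\lfloor h/2\rfloor w$.

If $x'$ is one level above $x$, the path from $x$ takes $t+1$ steps right and $t$ steps left, where $t\le t_0:=\lfloor(h-1)/2\rfloor$. Hence
$$a-t_0w\le x'-x\le b+t_0w.\tag{2.3}$$

Since $a>(h-1)w$ and $t_0+\lfloor h/2\rfloor=h-1$, we have $a-t_0w>\lfloor h/2\rfloor w$. So the levels are consecutive blocks of the sorted list, and every gap between blocks exceeds every gap within a block.

When $\theta$ is the smallest gap between these blocks, step 2 recovers exactly the levels. A layered tour exists, since $H^*$ is one. By (2.3), every layered tour has range at most $(2t_0+1)w\le hw$. □

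## 2.4 Analysis of the Lower Bound

Theorem 1 applies to all efficient lower bounds but assumes P≠NP. For $\mathrm{LB}$ there is an unconditional example.

**Claim 2.** *The ratio $\mathrm{OPT}/\mathrm{LB}$ is unbounded on line instances with eight cities.*

*Proof.* For $M\ge5$, take the four blocks $\{kM,kM+1\}$, $k=0,1,2,3$. The graph of the window $[M-1,M+1]$ is biconnected and is covered by two 4-cycles. This window is not skipped, because the tour
$$0,\ 2M,\ M,\ 3M,\ 1,\ 2M+1,\ M+1,\ 3M+1$$
has shortest edge $M$. Thus $\mathrm{LB}\le2$.

As in the first step of Lemma 2, a tour of range less than $M-2$ must be layered. But $f_2=0$, so Lemma 3 gives $\mathrm{OPT}\ge M-2$. □

# Chapter 3. The Balanced TSP on Random Cost Matrices

On the two random matrices in [14, Table 4.1], the best reported gaps from $\mathrm{LB}$ are 5.81% and zero. We show that a zero gap is typical for large $n$. Section 3.1 gives the basic probability estimates, Section 3.2 finds the distribution of $Z$, and Section 3.3 shows that the window attaining $Z$ contains a tour.

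**Assumptions**

The $\binom n2$ costs are independent and uniform on $[0,1]$, so they are almost surely distinct. All windows lie in $[0,1]$. A window $I$ is *admissible* if $G[I]$ has minimum degree at least two. We write
$$L=\ln n,\qquad \lambda(p)=n(1+np)e^{-np}.$$
An event holds *with high probability* (whp) if its probability tends to one. A quantity is *negligible* if it is $O(n^{-A})$ for every fixed $A$.

## 3.1 The Probability that a Window is Admissible

The relevant windows are admissible with probability only about $1/(nL)$, so we need estimates with small relative error. Harris's inequality [9] states that increasing events of independent bits are positively correlated. Equivalently, an increasing and a decreasing event are negatively correlated. The next proof adapts the conditioning argument of Boppana and Spencer [6].

**Lemma 4.** *Let each edge of a graph on at most $n$ vertices carry finitely many random bits, all independent. For each vertex $v$, let $A_v$ be an increasing event determined by the edges at $v$. Suppose that:*

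- *each edge has a nonzero bit with probability at most $\pi$;*
- *each $A_v$ fails with probability at most $\beta\le1/2$, even when the bits of any one specified edge are set to zero.*

*Then, for every vertex set $U$,*
$$
\prod_{v\in U}\Pr(A_v)\le\Pr\Big(\bigcap_{v\in U}A_v\Big)
\le\exp\Big(-(1-2n\pi\beta)\sum_{v\in U}\Pr(\overline{A_v})\Big).
$$

*Proof.* The first inequality is Harris's. For the second, write $A_T=\bigcap_{v\in T}A_v$ and take $w\notin T$. Let $A'$ be the event that $A_T$ holds after all bits on edges at $w$ are set to zero. Then $A'\subseteq A_T$, and $A'$ is independent of $A_w$.

If $A_T\setminus A'$ occurs, then for some $v\in T$ three things happen: the edge $vw$ has a nonzero bit, $A_v$ fails when that edge is set to zero, and $A_{T\setminus\{v\}}$ holds. The first event is independent of the other two jointly. The second is decreasing and the third is increasing. Their joint probability is therefore at most
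$$\pi\beta\Pr(A_{T\setminus\{v\}})\le2\pi\beta\Pr(A_T),$$
where we used Harris's inequality and $\Pr(A_v)\ge1/2$.

Summing over $v$ gives $\Pr(A')\ge(1-2n\pi\beta)\Pr(A_T)$. Consequently
$$
\Pr(A_T\cap A_w)\le\Pr(A_T)-\Pr(A')\Pr(\overline{A_w})
\le\Pr(A_T)\big(1-(1-2n\pi\beta)\Pr(\overline{A_w})\big).
$$
Add the vertices of $U$ one at a time. □

We will reveal the costs in increasing order. Fix $\eta\in(0,1)$. For $\tau\le1-\eta$, the *history at $\tau$* lists the edges of cost at most $\tau$ together with their costs. Given the history, the remaining costs are independent and uniform on $(\tau,1]$.

Call a history *regular* if the number of remaining edges at each vertex is within $n^{2/3}$ of $(1-\tau)n$. By Chernoff's bound, the history at a given $\tau$ is irregular with negligible probability. The empty history at $\tau=0$ is regular.

Condition on a regular history, and take a window in $[\tau,1]$ of width $p$, where $|np-L|\le1$. Let $X$ be the degree of a vertex in that window, ignoring a bounded number of specified edges. Then $X$ is a sum of independent bits, each of mean $O(L/n)$, with total mean $np+O(Ln^{-1/3})$. Direct expansion gives, for fixed $k$,
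$$
\begin{aligned}
\Pr(X\le1)&=\big(1+O(Ln^{-1/3})\big)\lambda(p)/n,\\
\Pr(X=1)&=(1+o(1))\,np\,e^{-np},\\
\Pr(X\le k)&=O(L^k/n).
\end{aligned}\tag{3.1}
$$
Note that $\lambda(p)=\Theta(L)$. For fixed $\eta$, these estimates and those below are uniform over windows and regular histories.

**Lemma 5.** *Condition on a regular history at $\tau\le1-\eta$. Let $S$ be a set of at most five vertices, and optionally condition on the costs of up to two edges inside $S$. Let $E$ be an event determined by the edges meeting $S$. Let $I,I'\subseteq[\tau,1]$ be windows of width $p$, where $|np-L|\le1$. Up to negligible additive errors, the following hold.*

*(a) $\Pr(E,\ I\text{ admissible})\le(1+o(1))e^{-\lambda(p)}\Pr(E)$. The matching lower bound holds if $E$ ensures that every vertex of $S$ has degree at least two in $G[I]$.*

*(b) If the left ends of $I$ and $I'$ differ by at least $s_0:=1/(n\sqrt L)$, then, for a constant $\gamma>0$,*
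$$\Pr(E,\ I\text{ and }I'\text{ admissible})\le e^{-\lambda(p)-\gamma\sqrt L}\Pr(E).$$

*Proof.* Reveal the edges meeting $S$. Except with negligible probability, at most $L^2$ of them lie in the windows concerned. Let $U$ consist of the vertices outside $S$ that meet none of these window edges, so that $|U|\ge n-L^2-5$. Admissibility requires every vertex of $U$ to have two window edges in $G-S$. The costs in $G-S$ are independent of those just revealed.

For (a), apply Lemma 4 to $G-S$, with one bit per edge indicating membership in $I$. We have $\pi,\beta=O(L/n)$. By (3.1), the failure probabilities over $U$ sum to $\lambda(p)+o(1)$, which gives the upper bound. For the lower bound, it suffices that $E$ holds and $G[I]-S$ has minimum degree two. The latter event has probability at least $e^{-\lambda(p)-o(1)}$, again by Lemma 4.

For (b), put $J_1=I\setminus I'$, $J_2=I\cap I'$ and $J_3=I'\setminus I$. Then $s:=|J_1|=|J_3|$ lies in $[s_0,p]$. Test a remaining edge for membership in these three sets in turn. Whatever the earlier answers, test $i$ succeeds with probability at most $|J_i|/(1-\tau-2p)$. The three indicators are therefore stochastically dominated by independent bits with these means. Our event is increasing, so we may use these bits for an upper bound.

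Let $X_i$ count the nonzero bits of type $i$ at a vertex $v$ of $G-S$. Take
$$A_v=\{X_1+X_2\ge2,\ X_2+X_3\ge2\}.$$
The first estimate in (3.1) holds for both $X_1+X_2$ and $X_2+X_3$. Besides $X_1+X_2\le1$, there is another, disjoint way for $A_v$ to fail:

- If $s\le p/2$, take $X_1\ge1$, $X_2=1$ and $X_3=0$. This has probability $\Omega(L^{-1/2})\cdot\Omega(L/n)$.
- If $s>p/2$, take $X_1\ge2$ and $X_2+X_3\le1$. This has probability $\Omega(L/n)$.

The failure probabilities over $U$ thus sum to at least $\lambda(p)+\Omega(\sqrt L)$. Lemma 4 applies with $\pi,\beta=O(L/n)$ and proves (b). □

## 3.2 The Distribution of the Degree Bound

Admissible windows occur in runs, since a small shift usually preserves the graph. We count the ends of these runs, a standard device for clustered rare events [2].

**Theorem 3.** *For independent uniform symmetric costs and every fixed real $x$,*
$$
\Pr\Big(nZ>L-\frac{\ln L-1+x}{L}\Big)\longrightarrow e^{-e^{-x}}.
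$$

*Proof.* Define $p$ by $np=L-(\ln L-1+x)/L$, and put $\mu=e^{-x}$. Expanding the exponential gives
$$
\lambda(p)=L+\ln L+x+o(1),\qquad e^{-\lambda(p)}=\frac{\mu+o(1)}{nL}.\tag{3.2}
$$

Call an edge $e$ of cost $t\le1-p$ an *exit* if $[t,t+p]$ is admissible and an end of $e$ has degree exactly two in that window. If an exit exists, then $Z\le p$. Conversely, if $Z\le p$, the rightmost admissible window of width $p$ either begins at an exit or equals $[1-p,1]$. The latter window is admissible with probability $o(1)$, by Lemma 5(a). It therefore suffices to show that the probability of no exit tends to $e^{-\mu}$.

*The expected number of exits.* Condition on a regular history at $\tau$, and on $c_e=t\in(\tau,1-p]$. Let $S$ consist of the ends of $e$. Let $E$ be the event that both ends have another edge in $[t,t+p]$ and at least one has exactly one other edge there. By (3.1), $\Pr(E)=(2+o(1))L/n$. Lemma 5(a) and (3.2) show that $e$ is an exit with probability $(2\mu+o(1))/n^2$.

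There are $(1+o(1))(1-\tau)n^2/2$ remaining edges, and each cost has density $1/(1-\tau)$. Hence the expected number of exits per unit length is $\mu+o(1)$, uniformly on $(\tau,1-p]$.

*Exits in one block.* Put $h=Lp$, and consider the block $(\tau,\tau+h]$ under the same history. We claim that the expected number of exits followed by another exit in this block is $o(h)$.

Suppose an exit at $t$ is followed by one within distance $s_0$. An end of degree two loses an edge when the window moves. It must therefore meet an edge with cost in $(t+p,t+p+s_0]$. Given the first exit and its window graph, this has probability $O(ns_0)=o(1)$. Such exits contribute $o(h)$.

Now condition on two edges $e,f$ having specified costs in the block, at distance at least $s_0$. Let $S$ be their set of ends. If both are exits, an end $v$ of $e$ has at most two edges leaving $S$ in the first window. Likewise, an end $u$ of $f$ has at most two edges leaving $S$ in the second.

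For $u\ne v$, these requirements are independent and have joint probability $O(L^4/n^2)$. The case $u=v$ has probability $O(L^2/n)$ and arises for only $O(n^3)$ pairs $e,f$. The sum over all pairs is therefore $O(n^2L^4)$. By Lemma 5(b), integrating over the two costs gives a contribution of
$$
O\big(h^2n^2L^4e^{-\lambda(p)-\gamma\sqrt L}\big)=O\big(hL^5e^{-\gamma\sqrt L}\big)=o(h).
$$

This proves the claim. A block that contains exits has exactly one last exit. Thus, given a regular history at its start, the block contains an exit with probability $(\mu+o(1))h$.

*Combining the blocks.* Start blocks at $\tau_i=i(h+p)$ for $0\le i<q$, where $q=\lfloor(1-\eta)/(h+p)\rfloor$. Whether block $i$ contains an exit is determined by the history at $\tau_{i+1}$. Irregular histories contribute a negligible total error. Since $qh\to1-\eta$, the probability that no block contains an exit is
$$
\big(1-(\mu+o(1))h\big)^q+o(1)=e^{-\mu(1-\eta)}+o(1).
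$$

The rest of $[0,1-p]$ has length $\eta+o(1)$. By the expectation computed with $\tau=0$, it contains an exit with probability at most $\mu\eta+o(1)$. Let $n\to\infty$ and then $\eta\to0$. □

## 3.3 Tightness of the Lower Bound

Let $I^*$ be an admissible window of width $Z$, and put $G^*=G[I^*]$. Call a vertex of a graph *small* if its degree is less than 28. Write $N(X)$ for the set of neighbours of $X$ outside $X$.

**Lemma 6.** *Whp, $G^*$ has the following properties.*

1. *No two small vertices are within distance four.*
2. *Every set of $s$ vertices, where $1\le s\le n/L^2$, spans fewer than $3s$ edges.*
3. *If $n/L^3\le|X|\le n/5$, then $|N(X)|\ge3|X|$.*
4. *There are at least $nL/3$ edges, and every degree is at most $L^2$.*

*Proof.* By Theorem 3, whp $|nZ-L|\le0.01$. Fix a family of $O(n)$ windows $J$ of width $(L+0.1)/n$ such that every window of width at most $(L+0.01)/n$ lies in one of them. Obtain $J^-$ by trimming $0.2/n$ from each end of $J$. Then whp some member satisfies $J^-\subseteq I^*\subseteq J$. It suffices to bound each corresponding failure event by $o(1/n)$ for a fixed $J$.

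If property 1 fails, then $J$ is admissible, and $G[J]$ contains a path of $j\le4$ edges whose ends are small in $G[J^-]$. Apply Lemma 5(a) with $S$ the vertex set of this path. We have $\lambda(|J|)\ge0.9L$. Counting only edges leaving $S$ at the two ends, (3.1) bounds the probability by
$$
\sum_{j=1}^4n^{j+1}\cdot O\big((L/n)^j(L^{27}/n)^2\big)\cdot n^{-0.9}=n^{-1.9+o(1)}.
$$

Property 2 is automatic for $s\le6$. Its failure probability in $G[J]$ is at most
$$
\sum_{7\le s\le n/L^2}\binom ns\binom{\binom s2}{3s}\Big(\frac{2L}{n}\Big)^{3s}
\le\sum_{7\le s\le n/L^2}\Big(\frac{3L^3s^2}{n^2}\Big)^s=o(1/n).
$$

If property 3 fails with $|X|=s$, then $G[J^-]$ has no edge between $X$ and some set of $n-4s\ge n/5$ other vertices. This has probability at most $(eL^3)^{4s}e^{-s(L-0.3)/5}$. The sum over $s\ge n/L^3$ is negligible.

Property 4 follows from Chernoff bounds for $G[J^-]$ and $G[J]$, with negligible failure probability. □

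Call a graph on $n$ vertices an *expander* if it is connected and $|N(X)|\ge2|X|$ whenever $|X|\le n/5$.

**Lemma 7.** *Let $n$ be large, and let $F$ have minimum degree at least two and properties 1–4. If $R$ is a matching that avoids the small vertices, then $F-R$ is an expander.*

*Proof.* Deleting a matching removes at most $|X|$ vertices from $N(X)$. Property 3 therefore handles $n/L^3\le|X|\le n/5$.

Suppose $|X|<n/L^3$. For each small vertex of $F$, choose two neighbours and call these three vertices a *triple*. By property 1, the triples are disjoint, and no vertex has neighbours in two triples.

Split $X$ into its small vertices $X_1$ and the rest $X_2$. In $F-R$, each vertex of $X_2$ has at least $28-3-1=24$ neighbours outside all triples. Let $Y$ be the set of these neighbours that lie outside $X_2$. If $|Y|<3|X_2|$, then $X_2\cup Y$ has fewer than $4|X_2|$ vertices and spans at least $12|X_2|$ edges. This contradicts property 2, so $|Y|\ge3|X_2|$.

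The $2|X_1|$ chosen neighbours of $X_1$ lie outside $Y$, and at most $|X_2|$ of them lie in $X$. Their edges to $X_1$ are not in $R$. Hence, in $F-R$,
$$|N(X)|\ge2|X_1|-|X_2|+3|X_2|=2|X|.$$

Finally, this expansion forces every component to have at least $3\lfloor n/5\rfloor>n/2$ vertices. So $F-R$ is connected. □

A *booster* is a non-edge whose addition makes a graph Hamiltonian or increases the length of its longest path. We use the following form of Pósa's lemma [17, 13]. If a connected non-Hamiltonian graph satisfies $|N(X)|\ge2|X|$ whenever $|X|\le k$, then it has at least $(k+1)^2/2$ boosters. In particular, a non-Hamiltonian expander has at least $n^2/50$ boosters.

**Theorem 4.** *For independent uniform symmetric costs, whp $Z=\mathrm{LB}=\mathrm{OPT}$. Consequently the limit law (1.3) holds.*

*Proof.* We use the edge-deletion count of Fenner and Frieze [8]. Put $K=\binom n2$ and $r=\lceil L^2\rceil$. Let $\mathcal B_m$ be the family of non-Hamiltonian graphs on our vertex set with $m$ edges, minimum degree at least two, and properties 1–4. We may assume $nL/3\le m\le nL^2$, since otherwise the family is empty.

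For each $F\in\mathcal B_m$, fix a longest path. Choose an ordered matching $R$ of $r$ edges that uses no edge of this path and meets no small vertex. For large $n$, the number of choices is at least
$$(m-29n-2rL^2)^r\ge(0.99m)^r.$$

By Lemma 7, $F-R$ is a non-Hamiltonian expander. Its longest path has the same length as that of $F$, so no edge of $R$ is a booster for it. Given $F-R$, there are therefore at most $(K-n^2/50)^r\le(0.96K)^r$ possibilities for $R$. Double counting gives
$$
\frac{|\mathcal B_m|}{\binom Km}
\le\Big(\frac{0.96K}{0.99m}\Big)^r\frac{\binom K{m-r}}{\binom Km}
\le\Big(\frac{0.96K}{0.99(K-m)}\Big)^r\le0.98^r.
$$

Every window graph consists of consecutive edges in the cost order. For a fixed starting rank and a fixed number $m$ of edges, that graph is uniform among all $m$-edge graphs. There are at most $n^4$ such choices, and $n^4\,0.98^r\to0$. Hence whp no window graph belongs to any $\mathcal B_m$.

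By Lemma 6, $G^*$ is therefore Hamiltonian whp. This gives $\mathrm{OPT}\le Z$, and (1.2) gives equality throughout. Theorem 3 then yields (1.3). □

# Chapter 4. Conclusions

Unless P=NP, the best polynomial-time performance ratio for the Balanced TSP on a line has exponent exactly one. In particular, no polynomial-time refinement of the heuristics or the lower bound in [14] can guarantee a factor of $n^{1-\epsilon}$ on these instances. On uniform random symmetric matrices, the existing lower bound is exact whp, and a minimum-degree test alone gives the same value.

Three questions remain. On the line, we do not know whether a ratio such as $n/\log n$ is attainable. For random costs, our proof covers only symmetric matrices, and the asymmetric case needs a directed replacement for Section 3.3. Finally, the experiments in [14] include uniformly random points in a square. Their costs are dependent, and we do not know whether $\mathrm{LB}$ is exact whp for them.
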